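\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}
\newtheorem{corl}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}

\title{Well-Centered Triangulations in Every Dimension for Arbitrary Metrics
on Tori and on Products of Circle Bundles over Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Exterior Calculus (DEC), and the approximations of Whittle--Mat\'ern
fields built on it, are analysed on triangulations in which every simplex of
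every dimension contains its circumcenter. We prove that such triangulations,
with geodesic edge lengths, exist for every continuous Riemannian metric on a
torus of any dimension. More generally, they exist for every such metric on a
finite product of circles and principal circle bundles over closed orientable
surfaces, such as $S^2\times T^{m-2}$ or $S^3\times S^3$. The meshes are
arbitrarily fine, shape-regular, and well-centered with a margin independent
of the mesh size. The relative variance of their simplex volumes can be made as
small as desired. Apart from the statement on volumes, the same holds for
meshes covering a compact subset of any non-compact parallelizable manifold.
Every smooth metric on $S^4$ also has arbitrarily fine well-centered
triangulations, though we obtain no uniform shape bound there. The proof moves
the vertices of Freudenthal subdivisions by Nash corrugations. General closed
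manifolds are not covered.
\end{abstract}

\section{Introduction}

Let $(\M,g)$ be a closed Riemannian manifold of dimension $m$. The
Whittle--Mat\'ern field of $k$-forms on $\M$ solves
\begin{equation}\label{eq:spde}
(\kappa^2+\Delta_k)^{\alpha/2}u=\mathcal W_k,
\qquad \kappa>0,\ \alpha\in\mathbb N,
\end{equation}
where $\Delta_k$ is the Hodge Laplacian and $\mathcal W_k$ is white noise. For
$k=0$, Lindgren, Rue and Lindstr\"om \cite{LRL} approximate $u$ by a Gauss
Markov Random Field (GMRF) with sparse precision. A variable metric is the usual
model of varying range and anisotropy, so arbitrary metrics matter even when
$\M$ is a torus.

Nambirajan \cite{Nam} proposes to discretize \eqref{eq:spde} by DEC \cite{Hir},
in any dimension. That scheme assumes a shape-regular triangulation that is
\emph{well-centered}: every simplex, of every dimension, has its circumcenter
in its relative interior. (This is also called \emph{completely}
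well-centered.) Its low-rank approximation further assumes that the simplex
volumes have small relative variance. The convergence theory of Guzm\'an and
Potu \cite{GP}, on which the scheme draws, likewise assumes a uniformly
well-centered family. This paper asks whether such meshes exist.

\subsection{On the Existence of Well-Centered Meshes}

On surfaces, well-centered means acute, and fine acute triangulations were
constructed by Colin de Verdi\`ere and Marin \cite{CM}. VanderZee, Hirani and
Guoy \cite{VHG} treat several flat three-dimensional shapes. An optimization
method appears in \cite{VHGR}, and combinatorial restrictions in \cite{VHGZR}.
Flat $\R^m$ has the well-centered Coxeter triangulation $\tilde A_m$; see
\cite{CKW}. We know of no earlier theorem that covers all metrics on even one
closed manifold of dimension at least four.

Results on neighbouring conditions do not settle the question. Delaunay
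triangulations of manifolds exist \cite{BDG}, and the Delaunay condition gives
positive diagonal Hodge stars \cite{HKV}, but it does not imply
well-centeredness. Triangulations of $\R^m$ with acute dihedral angles do not
exist for $m\ge5$ \cite{KPP}. A recent preprint \cite{Ortho} dissects every
simplex into orthoschemes, whose circumcenters lie on an edge. Wasserman
\cite{Was} constructs uniformly regular meshes of all closed manifolds by
Freudenthal subdivision, and notes that on surfaces their well-centeredness is
decided by the initial triangles.

\subsection{Moving Vertices over Adding Vertices}

We also use Freudenthal subdivisions, and we never change their connectivity.
Instead we choose the map that places them in $\M$. The map is made to carry
the coordinate directions of each simplex to orthogonal vectors. The small
simplices are then nearly orthoschemes, and a slight shear moves all their
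circumcenters inward at once.

Smooth orthogonal coordinates exist locally in dimension three \cite{DY}, but
curvature obstructs them in higher dimensions \cite{DY,GM}. A mesh needs only a
$C^1$ map. At that regularity the obstruction can be removed by the method of
Nash and Kuiper \cite{Nash,Kui}.

\subsection{Contribution}

\begin{enumerate}
\item If a manifold has an \emph{aligned} triangulation that is
\emph{orthogonal} for one metric (Definition \ref{def:aligned}), then it has
uniformly well-centered meshes for every metric (Theorem \ref{thm:main}).
\item On a closed manifold of this kind, the meshes can also be made
volume-concentrated in the sense of \cite{Nam}, to any prescribed degree.
\item The hypothesis holds for tori, for products of circles and principal
circle bundles over closed orientable surfaces, and around compact subsets of
non-compact parallelizable manifolds. A variant without uniform shape bounds
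covers smooth metrics on $S^4$ (Theorem \ref{thm:examples}).
\end{enumerate}
The mesh constants depend on the metric and on the volume tolerance. We do not
estimate them.

\subsection{Organization of Content}

Section \ref{sec:abstract} contains the shearing argument and the main
statements. Section \ref{sec:tools} solves the problem on one simplex, and
\S\ref{sec:scheme} assembles the simplices. Section \ref{sec:examples}
constructs the examples and returns to DEC.

\section{An Abstract Shearing Argument}\label{sec:abstract}

\begin{notation}
$\M$ is a connected smooth $m$-manifold without boundary. A \emph{metric} is a
continuous Riemannian metric. $K$ is a finite simplicial complex, realized
linearly in a Euclidean space, in which every simplex is a face of an
$m$-simplex. The vertices of each simplex are linearly ordered, compatibly with
passing to faces. The \emph{steps} of $\sigma=[p_0,\dots,p_k]$ are the vectors
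$v_i=p_i-p_{i-1}$. They give coordinates
\[
\sigma=\Big\{p_0+\sum_i x_iv_i:\ 1\ge x_1\ge\dots\ge x_k\ge0\Big\}.
\]
A \emph{$C^1$ mesh} is a bi-Lipschitz embedding $f:|K|\to\M$ that is $C^1$ on
each closed simplex.
\end{notation}

\begin{defn}\label{def:aligned}
A $C^1$ mesh $f$ is \emph{$g$-orthogonal} if, at every point of every
$m$-simplex, the vectors $Df\,v_1,\dots,Df\,v_m$ are pairwise $g$-orthogonal.
It is \emph{aligned} if at every $x\in|K|$ the vector
\[
V(x)=Df_x(v_1+\dots+v_m)
\]
is the same for all $m$-simplices containing $x$.
\end{defn}

The steps of a face are sums of disjoint sets of steps, so orthogonality passes
to faces. For an aligned mesh, $V$ is a continuous vector field.

The hyperplanes $Nx_i\in\Z$ and $N(x_i-x_j)\in\Z$ cut each $m$-simplex into
$N^m$ simplices. The steps of each piece are $v_1/N,\dots,v_m/N$ in some order.
These subdivisions agree on common faces \cite{Fre,EG}. Let $M_N(f,g)$ be the
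resulting complex, in which an edge $xy$ has length
$\operatorname{dist}_g(f(x),f(y))$. Since $f$ is $C^1$ on simplices and $g$ is
continuous,
\begin{equation}\label{eq:lengths}
\operatorname{dist}_g(f(x),f(y))=(1+o(1))\,|Df_x(y-x)|_g
\qquad(N\to\infty),
\end{equation}
uniformly over the edges. Hence $M_N(f,g)$ is a piecewise flat complex for
large $N$, and its metric tends uniformly to $f^*g$. Its edge lengths and
inradii lie between two positive multiples of $1/N$. The family is therefore
shape-regular and quasi-uniform.

\begin{defn}
The family $M_N$ is \emph{uniformly well-centered} if there is $\theta>0$ such
that, for all large $N$, the circumcenter of every simplex of every dimension
has all its barycentric coordinates at least $\theta$. Following \cite{Nam}, it
is \emph{$s$-volume-concentrated} if, for all large $N$, the volumes of the
$m$-simplices divided by their mean have variance at most $s^2$.
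\end{defn}

\begin{lemma}[Shear]\label{lem:shear}
Given $0<a<b$ and $m$, there are $\eps,\eta_0>0$ with the following property.
Suppose that $v_1,\dots,v_m$ have Gram matrix
\[
w_i\delta_{ij}-\eta\,t_it_j,\qquad
a\le w_i\le b,\quad |t_i/w_i-1|\le\eps,\quad 0<\eta\le\eta_0 .
\]
Take a simplex whose steps are these vectors in any order. Then the
circumcenter of each of its faces has all barycentric coordinates at least
$\eta a/2$.
\end{lemma}

\begin{proof}
The steps $u_1,\dots,u_k$ of a face are sums of the $v_i$ over disjoint
nonempty sets. Let $W_j$ and $T_j$ be the corresponding sums of the $w_i$ and
the $t_i$. The Gram matrix of the $u_j$ is $W_j\delta_{jl}-\eta T_jT_l$, and
$|T_j/W_j-1|\le\eps$.

Put the first vertex at the origin. The circumcenter $\sum_j x_ju_j$ lies on
the perpendicular bisector of each step. This says
\[
x_j=\frac12+\eta\,\frac{T_j}{W_j}
\Big(\sum_l x_lT_l-\sum_{l<j}T_l-\frac12T_j\Big).
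\]
For small $\eta$ it follows that $x_j=\frac12+O(\eta)$, and then
\[
x_j-x_{j+1}=\eta\Big(\frac{W_j+W_{j+1}}2+O(\eps)\Big),
\]
with constants depending only on $a,b,m$. The barycentric coordinates are
$1-x_1$, the differences $x_j-x_{j+1}$, and $x_k$.
\end{proof}

We can now state the results.

\begin{thm}[Independence of the Metric]\label{thm:main}
Let $f_0:|K|\to\M$ be an aligned $C^1$ mesh that is orthogonal for some metric
$g_0$. Let $g$ be any metric on $\M$.
\begin{enumerate}[label=(\alph*)]
\item There are $C^1$ meshes $f:|K|\to\M$, arbitrarily close to $f_0$ in the
uniform norm, such that $M_N(f,g)$ is uniformly well-centered. If $f_0$ maps a
subcomplex $B$ into a closed smooth hypersurface $H$, then $f$ can be chosen to
do so too.
\item Suppose that $\M$ is closed and $f_0$ is onto. For every $s>0$ there is a
$C^1$ mesh $f$ from $|K|$ onto $\M$ such that $M_N(f,g)$ is uniformly
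well-centered and $s$-volume-concentrated.
\end{enumerate}
\end{thm}

\begin{thm}[Existence]\label{thm:examples}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\M$ be diffeomorphic to $E_1\times\dots\times E_r\times T^k$, where
$r,k\ge0$, $r+k\ge1$, and each $E_i$ is a principal circle bundle over a closed
connected orientable surface. For every metric $g$ and every $s>0$, there is a
$C^1$ mesh $f$ onto $\M$ such that $M_N(f,g)$ is uniformly well-centered and
$s$-volume-concentrated.
\item Let $\M$ be non-compact and parallelizable, and let $Z\subset\M$ be
compact. For every metric $g$, there is a $C^1$ mesh $f$ whose image contains
$Z$ such that $M_N(f,g)$ is uniformly well-centered.
\item Every smooth metric on the standard $S^4$ has arbitrarily fine
well-centered triangulations with geodesic edge lengths. No uniform shape bound
is asserted in this case.
\end{enumerate}
\end{thm}

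Part (a) includes $T^m$, $S^2\times T^{m-2}$, $S^3\times T^{m-3}$ and the
simply connected manifolds $(S^3)^r$. Part (b) includes any metric on an open
subset of $\R^m$, and on $Y\times\R$ for an orientable three-manifold $Y$. The
meshes in (b) cover $Z$ but are not fitted to its boundary.

\begin{remark}
Alignment cannot be dropped. The barycentric subdivision of a square grid on a
flat two-torus is orthogonal. It has vertices that lie in only four triangles,
and these persist in every $M_N$. Four angles whose sum tends to $2\pi$ cannot
be uniformly acute.
\end{remark}

\section{Tools from Convex Integration}\label{sec:tools}

\subsection{Orthogonal Coordinates on One Simplex}

Let $\gamma$ be a metric on a closed $k$-simplex $\sigma$, written in the
coordinates $x_i$. Its \emph{cosines} and its \emph{defect} are the functions
\[
b_{ij}=\frac{\gamma_{ij}}{\sqrt{\gamma_{ii}\gamma_{jj}}}\quad(i<j),
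\qquad \beta=\max_{i<j}|b_{ij}|,
\]
with $\beta=0$ if $k=1$. We also carry along a positive continuous density $J$,
which pulls back as $\Phi^*J=(J\circ\Phi)\det D\Phi$. The constants below do
not depend on the ratios $\gamma_{ii}/\gamma_{jj}$. This is what will allow the
construction to be repeated.

\begin{lemma}[One Stage]\label{lem:stage}
There are $\beta_*,C,A>0$, depending only on $k$, with the following property.
Suppose that $\beta\le\beta_*$ on $\sigma$ and $\beta=0$ on $\partial\sigma$.
For every $\eps>0$ there is a smooth diffeomorphism $\Phi$ of $\sigma$, equal
to the identity near $\partial\sigma$, such that pointwise
\[
|\Phi-\mathrm{id}|\le\eps,\qquad
\|D\Phi-I\|_\gamma\le C\sqrt\beta+\eps,\qquad
\beta'\le\beta/2+\eps,
\]
where $\beta'$ is the defect of $\Phi^*\gamma$, and such that
\begin{equation}\label{eq:energy}
\int_\sigma(1+A\beta'^2)(\Phi^*J)^2\le\int_\sigma(1+A\beta^2)J^2+\eps .
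\end{equation}
\end{lemma}

\begin{proof}
Fix a small $\eps'>0$ and put $\bar\beta=\beta+\eps'$. All $O(\cdot)$ terms are
pointwise, with constants depending only on $k$.

Choose finitely many smooth compactly supported $\chi_\nu\ge0$ with
$\sum_\nu\chi_\nu^2=1$ on $\sigma$, such that each point lies in at most $2^k$
supports. Take the supports so small that the $b_{ij}$ and the
$\log\gamma_{ii}$ vary by less than $\eps'^{3/2}$ on each. Pick
$y_\nu\in\sigma\cap\operatorname{supp}\chi_\nu$, on $\partial\sigma$ whenever
possible. For each $\nu$ and each $i<j$ with $b_{ij}(y_\nu)\ne0$, we perform
one corrugation supported in $\operatorname{supp}\chi_\nu$. These supports
avoid $\partial\sigma$. The corrugations are performed one after another, each
pulling back the current metric.

\emph{Claim.} On its support, the corrugation $(\nu,i,j)$ changes the
logarithms of the diagonal entries by $O(\bar\beta^{1/2})$. Up to
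$O(\bar\beta^{3/2})$, it subtracts $\chi_\nu^2b_{ij}(y_\nu)$ from the $(i,j)$
cosine and leaves the other cosines unchanged.

Each point is touched a bounded number of times. So in proving the claim we may
assume that the current cosines are $O(\bar\beta)$, and that the current
diagonal entries are $1+O(\bar\beta^{1/2})$ times the original ones. Write
$b=b_{ij}(y_\nu)$, $\varsigma=\operatorname{sign}b$ and
$a=|b|^{1/2}\chi_\nu$. Using the original metric, define the constant covector
\[
\xi=2^{-1/2}\Big(\sqrt{\gamma_{ii}(y_\nu)}\,dx_i
-\varsigma\sqrt{\gamma_{jj}(y_\nu)}\,dx_j\Big).
\]
Let $e_1,\dots,e_k$ be the coordinate vectors normalized in the current metric.
In this frame $\xi$ has two nonzero components,
\[
(\xi_i,\xi_j)=2^{-1/2}(1,-\varsigma)+O(\bar\beta^{1/2}).
\]
Put $Y=\xi_ie_i-\xi_je_j$ and $X=\xi_ie_i+\xi_je_j$. The corrugation is
\begin{equation}\label{eq:corr}
\Psi(x)=x+\frac{2a}{\lambda}\sin\tau\;Y-\frac{a^2}{2\lambda}\sin2\tau\;X,
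\qquad\tau=\lambda\,\xi(x).
\end{equation}
In this formula we first replace the continuous fields $X,Y$ by close smooth
approximations, and then take $\lambda$ large. Up to an arbitrarily small
uniform error, $\Psi$ is the identity and $D\Psi$ has the matrix
\[
F=I+(2a\cos\tau\;Y-a^2\cos2\tau\;X)X^{\top}
\]
in the frame $e_1,\dots,e_k$. Extended by the identity, $\Psi$ is a proper
local diffeomorphism of $\R^k$. It is therefore a diffeomorphism, and it
preserves $\sigma$.

The matrix
$YX^\top+XY^\top=2\xi_i^2e_ie_i^\top-2\xi_j^2e_je_j^\top$ is diagonal, and
$4\cos^2\tau-2\cos2\tau=2$. Hence
\[
F^\top F=I+4a\cos\tau\,(\xi_i^2e_ie_i^\top-\xi_j^2e_je_j^\top)
+2a^2XX^\top+O(\bar\beta^{3/2}).
\]
The $(i,j)$ entry of $2a^2XX^\top$ is $-\chi_\nu^2b+O(\bar\beta^{3/2})$. The
current metric has matrix $I+S$ with $S=O(\bar\beta)$, and
$F^\top SF=S+O(\bar\beta^{3/2})$. Dividing by the square roots of the new
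diagonal entries changes the off-diagonal entries by $O(\bar\beta^{3/2})$.
Evaluating the metric at $\Psi(x)$ instead of $x$ makes an arbitrarily small
difference. This proves the claim.

Let $\Phi$ be the composition of the corrugations. Since
$\sum_\nu\chi_\nu^2b_{ij}(y_\nu)=b_{ij}+O(\eps'^{3/2})$, we obtain
$\beta'=O(\bar\beta^{3/2})$. Thus $\beta'\le\bar\beta/2$ if $\beta_*$ is small.
Also $\|D\Phi-I\|_\gamma=O(\bar\beta^{1/2})$.

It remains to prove \eqref{eq:energy}. We have
\[
\det F=1+2a\cos\tau\;\xi(Y)-a^2\cos2\tau\;\xi(X),\qquad
\xi(Y)=\xi_i^2-\xi_j^2=O(\bar\beta^{1/2}).
\]
So the mean of $(\det F)^2$ over a period of $\tau$ is
$1+O(\chi_\nu^2\bar\beta^2)$. Let $\psi\ge0$ be continuous and let $J_c$ be the
current density. By the Riemann--Lebesgue lemma,
\[
\lim_{\lambda\to\infty}\int\psi\,(\Psi^*J_c)^2
\le\int\psi\,(1+C_1\chi_\nu^2\bar\beta^2)J_c^2 .
\]
Apply this to each corrugation, taking for $\psi$ the product of
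$1+A\bar\beta^2/4$ and the factors $1+C_1\chi_\nu^2\bar\beta^2$ of all later
corrugations. Up to an arbitrarily small error, the left side of
\eqref{eq:energy} is then at most
\[
\int(1+A\bar\beta^2/4)(1+C_2\bar\beta^2)J^2,
\]
where $C_2$ depends only on $k$. Take $A=4C_2$, and $\beta_*$ so small that
$C_2\bar\beta^2\le1$. The product of the two brackets is then at most
$1+A\bar\beta^2$. A sufficiently small $\eps'$ completes the proof.
\end{proof}

\begin{prop}\label{prop:simplex}
There are $\delta_*,C>0$, depending only on $k$, with the following property.
Suppose that $\beta\le\delta\le\delta_*$ on $\sigma$ and $\beta=0$ on
$\partial\sigma$. For every $\eps>0$ there is a $C^1$ map
$\phi:\sigma\to\sigma$ such that $\phi^*\gamma$ is diagonal, $\phi=\mathrm{id}$
and $D\phi=I$ on $\partial\sigma$, and
\[
|\phi-\mathrm{id}|\le\eps,\qquad
\|D\phi-I\|_\gamma\le C\sqrt\delta,\qquad
\int(\phi^*J)^2\le\int(1+A\beta^2)J^2+\eps .
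\]
\end{prop}

\begin{proof}
We may assume $\delta>0$. Set $\phi_0=\mathrm{id}$ and
$\phi_{\ell+1}=\phi_\ell\circ\Phi_\ell$, where $\Phi_\ell$ is given by Lemma
\ref{lem:stage} for $\phi_\ell^*\gamma$ and $\phi_\ell^*J$. Choose the
tolerances successively so small that the defects are at most
$(2/3)^\ell\delta$, and that the tolerances have sum at most $\eps$.

The square roots of these defect bounds have sum $O(\sqrt\delta)$. If the
tolerances are small enough, all the metrics $\phi_\ell^*\gamma$ therefore stay
within a factor $2$ of $\gamma$. Moreover,
\[
D\phi_{\ell+1}-D\phi_\ell
=(D\phi_\ell\circ\Phi_\ell)(D\Phi_\ell-I)
+(D\phi_\ell\circ\Phi_\ell-D\phi_\ell).
\]
The last term can be made as small as we wish, by uniform continuity of
$D\phi_\ell$. Thus $\phi_\ell$ converges in $C^1$, and its derivative changes
by $O(\sqrt\delta)$ in total. The limit has zero defect. The other assertions
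pass to the limit.
\end{proof}

\subsection{Extension from the Boundary}

Embed $\M$ smoothly and properly in some $\R^n$, and let $|\cdot|$ denote the
Euclidean norm. Let $f$ be a $C^1$ mesh. For a linear map $F$ from the tangent
space of a simplex at $x$ to $\R^n$, put
\[
\|F\|_f=\sup_{v\ne0}|Fv|/|Df_xv| .
\]
If $L\subset K$ is a subcomplex and $x\in|L|$, then $Df_x$ maps the tangent
cone of $|L|$ at $x$ onto a polyhedral cone in $T_{f(x)}\M$. Let $\Gamma(f,g)$
be the least number such that any two points of any such cone are joined,
within the cone, by a path of length at most $\Gamma(f,g)$ times their
distance. Lengths and distances are measured by $g_{f(x)}$. This number is
finite, because $K$ has finitely many tangent cones and $f$ is bi-Lipschitz.

\begin{lemma}\label{lem:extend}
Suppose that $\Gamma(f,g)\le\Gamma$, and that
$\Lambda^{-1}|v|^2\le g(v,v)\le\Lambda|v|^2$ along $f(|K|)$. There is
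$C=C(n,\Lambda,\Gamma)$ such that, for all $\delta,r>0$, the following holds
for some $\eps=\eps(f,\delta,r)>0$. Let $L$ be a subcomplex. Let
$u:|L|\to\R^n$ be $C^1$ on each closed simplex, with $|u|\le\eps$ and
$\|Du\|_f\le\delta$.
\begin{enumerate}[label=(\alph*)]
\item For all $x,y\in|L|$ we have $|u(x)-u(y)|\le C\delta|f(x)-f(y)|$.
\item Suppose that $L=\partial\sigma$. Let $G_x:T\sigma\to\R^n$ be linear maps,
continuous in $x\in\partial\sigma$, that restrict to $Du$ on each facet and
satisfy $\|G\|_f\le\delta$. Then $u$ has a $C^1$ extension $U$ to $\sigma$ with
\[
DU=G\text{ on }\partial\sigma,\qquad
\|DU\|_f\le C\delta,\qquad |U|\le C\delta r .
\]
Moreover $U(x)=0$ when $f(x)$ is farther than $r$ from $f(\partial\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near a point $x_0$, the complex coincides with its tangent cone. There $f$
differs from its piecewise linear approximation at $x_0$ by a map with
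arbitrarily small Lipschitz constant. By compactness, any two sufficiently
close points $x,y\in|L|$ are thus joined by a polygonal path in $|L|$ whose
image has length at most $2\Lambda\Gamma|f(x)-f(y)|$. Integrating $Du$ along
the path proves (a) for close points. For the other pairs, (a) follows by
taking $\eps$ small.

For (b), put $\hat u=u\circ f^{-1}$ on $S=f(\partial\sigma)$, and
$\hat G=G\,(Df)^{-1}P$, where $P$ is the orthogonal projection of $\R^n$ onto
$Df(T\sigma)$. Integration along the same paths gives
\[
\hat u(z')-\hat u(z)-\hat G_z(z'-z)=o(|z'-z|)
\]
uniformly on $S$. By Whitney's extension theorem \cite{Whi} there is
$\hat U\in C^1(\R^n,\R^n)$ with $\hat U=\hat u$ and $D\hat U=\hat G$ on $S$.
Whitney's construction glues the affine maps $\hat u(z)+\hat G_z(\cdot-z)$ by a
partition of unity of bounded overlap, with gradients
$O(1/\operatorname{dist}(\cdot,S))$. It therefore gives
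\[
|D\hat U|\le C_n(\operatorname{Lip}\hat u+\sup|\hat G|)\le C\delta .
\]
If $\eps\le\delta r$, then $|\hat U|\le C\delta r$ within distance $r$ of $S$.
Multiply $\hat U$ by a cutoff that equals $1$ near $S$, vanishes beyond
distance $r$, and has gradient $O(1/r)$. Then compose with $f$.
\end{proof}

\section{The Triangulation Scheme}\label{sec:scheme}

\begin{notation}
Fix a continuous positive density $\vol$ on $\M$. Let $dx$ be the probability
measure on $|K|$ that is the same multiple of $dx_1\cdots dx_m$ on every
$m$-simplex. Write $f^*\vol=J_f\,dx$ and $\mathcal E(f)=\int J_f^2\,dx$.
\end{notation}

\subsection{A Small Change of Metric}

\begin{prop}\label{prop:step}
There are $d_0,C>0$, depending only on $m,n,\Lambda,\Gamma$, with the following
property. Let $f$ be an aligned $g$-orthogonal $C^1$ mesh with
$\Gamma(f,g)\le\Gamma$. Let $g'$ be another metric. Suppose that on a
neighbourhood of $f(|K|)$,
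\[
\Lambda^{-1}|v|^2\le g(v,v)\le\Lambda|v|^2,\qquad
|g'(v,v)-g(v,v)|\le d|v|^2,\qquad 0<d\le d_0 .
\]
For every $\eps>0$ there is an aligned $g'$-orthogonal $C^1$ mesh $f'$ with
\begin{gather*}
|f'-f|\le\eps,\qquad \|Df'-Df\|_f\le Cd^{2^{-m}},\\
\Gamma(f',g')=\Gamma(f,g),\qquad
\mathcal E(f')\le(1+Cd^2)\mathcal E(f)+\eps .
\end{gather*}
If $f$ maps a subcomplex $B$ into a closed smooth hypersurface $H$, then so
does $f'$.
\end{prop}

\begin{proof}
We build $f'$ over successive skeleta. Along each skeleton we also prescribe
its future derivative on all adjacent simplices.

\emph{The form of the derivative.} Let $x$ lie in the relative interior of a
simplex $\tau$ with steps $u_j$. Assign a multiplier $\mu_j(x)>0$ to each
$u_j$. If $\rho\supset\tau$, each $u_j$ is the sum of a block of consecutive
steps of $\rho$. Let $L_x^\rho:T\rho\to T\rho$ multiply all steps in that block
by $\mu_j(x)$. On the steps before the first vertex of $\tau$, and on those
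after its last vertex, let it be the identity.

These maps are compatible with restriction to faces containing $\tau$. They
also preserve the tangent cone of $\rho$ at $x$. Indeed, that cone is defined
by one inequality for each vertex $p_i$ of $\rho$ outside $\tau$. For an end
vertex of $\rho$, the inequality fixes the sign of one coordinate. Otherwise it
reads $dx_i\ge dx_{i+1}$, and steps $i$ and $i+1$ have the same multiplier.

A \emph{solution of size $\delta$ on the $k$-skeleton} $K^{(k)}$ consists of a
continuous map $f':|K^{(k)}|\to\M$, multipliers $\mu_j(x)$, and a continuous
field of linear isometries
\[
R_x:(T_{f(x)}\M,g)\to(T_{f'(x)}\M,g'),
\]
subject to three conditions.
\begin{enumerate}[label=(\roman*)]
\item $|R_xv-v|\le\delta|v|$ and $|\mu_j-1|\le\delta$.
\item For every simplex $\rho$ of $K$, the map $x\mapsto L^\rho_x$ is
continuous on $\rho\cap|K^{(k)}|$.
\item On each closed simplex $\sigma$ of $K^{(k)}$, the map $f'$ is $C^1$ and
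\begin{equation}\label{eq:jet}
Df'_x=R_x\,Df_x\,L_x^\sigma .
\end{equation}
\end{enumerate}
We construct solutions of sizes $\delta_0=Cd$ and
$\delta_k=C\sqrt{\delta_{k-1}}$, with $f'$ arbitrarily close to $f$ in the
uniform norm. At vertices, take $f'=f$ and an isometry $R_x$ within $Cd$ of the
identity.

\emph{The inductive step.} Let $\sigma$ be a $k$-simplex, write
$\delta=\delta_{k-1}$, and fix a small $r>0$. Take a solution on $K^{(k-1)}$
that is close enough to $f$ for Lemma \ref{lem:extend} to apply. On
$\partial\sigma$, put
\[
u=f'-f,\qquad G=R\,Df\,L^\sigma-Df .
\]
Since $L^\sigma$ is diagonal in an $f^*g$-orthogonal basis,
$\|G\|_f\le C\delta$. Let $U$ be the extension given by the lemma. Set
$\tilde f=\pi(f+U)$, where $\pi$ is the nearest-point projection onto $\M$. For
small $r$ we have $\|D\tilde f-Df\|_f\le C\delta$. On $\partial\sigma$ we have
$\tilde f=f'$ and $D\tilde f=R\,Df\,L^\sigma$, because the last map takes
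values tangent to $\M$.

The metric $\tilde f^*g'$ therefore has defect at most $C\delta$, and zero
defect on $\partial\sigma$. Let $\phi$ be given by Proposition
\ref{prop:simplex}, and set $f'=\tilde f\circ\phi$ on $\sigma$. The values and
the derivative on $\partial\sigma$ are unchanged. The images under $Df'$ of the
steps $v_j$ of $\sigma$ are $g'$-orthogonal. If $\phi$ is uniformly close
enough to the identity, then $\|Df'-Df\|_f\le C\sqrt\delta$.

Define
\[
\mu_j=\frac{|Df'v_j|_{g'}}{|Df\,v_j|_g},\qquad
R(Df\,v_j)=\mu_j^{-1}Df'v_j .
\]
This makes $R$ an isometry from $P=Df(T\sigma)$ to $P'=Df'(T\sigma)$. On
$\partial\sigma$ it agrees with the given $R$, and $\mu_j$ is the eigenvalue of
the given $L^\sigma$ on $v_j$. So (ii) and (iii) hold.

We must still define $R$ on the $g$-orthogonal complement $P^\perp$. Extend the
given $R$ continuously from $\partial\sigma$ to $\sigma$, as a field of linear
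maps into $\R^n$ within $C\delta$ of the inclusion. Restrict it to $P^\perp$.
Project orthogonally to $T_{f'(x)}\M$, and then $g'$-orthogonally to
$P'^\perp$. The resulting map $P^\perp\to P'^\perp$ is within $C\sqrt\delta$ of
the inclusion. Let $R|_{P^\perp}$ be the isometric factor in its polar
decomposition. It is continuous, it agrees with the given $R$ on
$\partial\sigma$, and it satisfies (i) with $\delta_k=C\sqrt\delta$. This
completes the induction, provided $d_0$ is small.

When $B$ and $H$ are given, we also require on $|B|$ that $f'$ take values in
$H$ and that $R$ map $TH$ to $TH$. At the vertices of $B$, choose $R$
accordingly. On the other simplices of $B$, let $\pi$ project onto $H$, and
perform the last construction separately on $P^\perp\cap TH$ and on the normal
line of $H$.

\emph{Properties of the result.} On the $m$-skeleton, \eqref{eq:jet} gives
$g'$-orthogonality and the bound on $Df'-Df$. For small $d_0$, Lemma
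\ref{lem:extend}(a) shows that $f'-f$ has Lipschitz constant at most $1/2$ as a
function of $f(x)$. Hence $f'$ is a bi-Lipschitz embedding.

Let $x$, $\tau$ and $u_j$ be as above. For any $m$-simplex containing $x$,
\[
Df'_x(v_1+\dots+v_m)=R_x\Big(V(x)+\sum_j(\mu_j(x)-1)\,Df_xu_j\Big).
\]
The right side does not depend on the $m$-simplex, so $f'$ is aligned. The maps
$L_x^\rho$ preserve tangent cones. Thus the cones defining $\Gamma(f',g')$ are
the images, under the isometries $R_x$, of those defining $\Gamma(f,g)$. The
two numbers are equal.

Finally, on each $m$-simplex $\sigma$ use the density $J_{\tilde f}$ in
Proposition \ref{prop:simplex}. Outside a neighbourhood of $\partial\sigma$
whose measure tends to zero with $r$, we have $\tilde f=f$, and there the
defect of $\tilde f^*g'$ is at most $Cd$. Inside that neighbourhood,
$J_{\tilde f}\le CJ_f$. Summing the integral estimate over the $m$-simplices
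and taking $r$ small gives the bound on $\mathcal E(f')$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of (a)]
On a compact neighbourhood of $f_0(|K|)$, the metrics $(1-t)g_0+tg$ share a
constant $\Lambda$. Divide $0\le t\le1$ into $q$ equal intervals, so that
consecutive metrics differ by $d=O(1/q)$. Proposition \ref{prop:step} preserves
$\Gamma$, so the same threshold $d_0$ serves for every interval. For large $q$,
its $q$ applications produce an aligned $g$-orthogonal mesh $f_1$, as close to
$f_0$ as we wish.

Let $V$ be the vector field of $f_1$. Alignment makes $g(V,\cdot)$ a continuous
$1$-form along $f_1(|K|)$. Extend it to a continuous $1$-form $\vartheta$ on
$\M$. For small $\eta>0$, apply Proposition \ref{prop:step} once more, from $g$
to
\[
g_\eta=g+\eta\,\vartheta\otimes\vartheta .
\]
This gives $g_\eta$-orthogonal meshes $f_\eta$ that tend to $f_1$ in $C^1$ on
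each simplex as $\eta\to0$. On an $m$-simplex,
\[
g(Df_\eta v_i,Df_\eta v_j)=w_i\delta_{ij}-\eta\,t_it_j,\qquad
w_i=|Df_\eta v_i|^2_{g_\eta},\quad t_i=\vartheta(Df_\eta v_i).
\]
By orthogonality, $\vartheta(Df_1v_i)=g(V,Df_1v_i)=|Df_1v_i|_g^2$. Thus $w_i$
and $t_i$ converge uniformly to the same positive function.

Fix $\eta$ so small that Lemma \ref{lem:shear} applies at every point, and put
$f=f_\eta$. By \eqref{eq:lengths}, the simplices of $M_N(f,g)$, scaled by $N$,
uniformly approach a compact family of simplices covered by that lemma. The
barycentric coordinates of a circumcenter depend continuously on the edge
lengths. So $M_N(f,g)$ is uniformly well-centered. The condition
$f(|B|)\subset H$ is preserved throughout.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\vol$ to be the Riemannian density of $g$, normalized to mass one. Every
$C^1$ mesh of $K$ in $\M$ is onto, by invariance of domain. Hence
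$\int J_f\,dx=1$. By \eqref{eq:lengths} and convergence of Riemann sums, the
variance of the normalized simplex volumes of $M_N(f,g)$ tends to
$\mathcal E(f)-1$.

We first make $\mathcal E(f_0)$ close to $1$. The measure $\nu=(f_0)_*dx$ has a
density bounded above and below by positive constants. Choose smooth positive
probability densities $\omega_0,\omega_1$ such that $\omega_0/\nu$ is close to
$1$ in $L^2(\nu)$, and $\vol/\omega_1$ is uniformly close to $1$. By Moser's
theorem \cite{Mos} there is a diffeomorphism $\Psi$ of $\M$ with
$\Psi^*\omega_1=\omega_0$. Then
\[
J_{\Psi\circ f_0}=
\Big(\Big(\frac{\vol}{\omega_1}\circ\Psi\Big)\,\frac{\omega_0}{\nu}\Big)
\circ f_0
\]
is close to $1$ in $L^2$. Replace $(f_0,g_0)$ by $(\Psi\circ f_0,\Psi_*g_0)$,
which is still aligned and orthogonal.

Now repeat the proof of (a). Up to arbitrarily small additive errors, its $q$
steps multiply $\mathcal E$ by at most $(1+C/q^2)^q$. This tends to $1$ as
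$q\to\infty$. The last step changes $\mathcal E$ arbitrarily little as
$\eta\to0$. We can therefore arrange that $\mathcal E(f)<1+s^2$.
\end{proof}

\section{Examples and Results}\label{sec:examples}

Call a closed manifold \emph{admissible} if it is the image of an aligned $C^1$
mesh that is orthogonal for some metric.

\subsection{Products}

\begin{lemma}\label{lem:product}
The circle is admissible, and a product of admissible manifolds is admissible.
\end{lemma}

\begin{proof}
Divide the circle into three equal arcs, oriented the same way and parametrized
at constant speed. For a product, use the product map, the product metric and
the staircase triangulation. The steps of a top simplex of $\rho_1\times\rho_2$
are a shuffle of the steps of $\rho_1$ and $\rho_2$. Their images are
orthogonal, with sum $(V_1,V_2)$.
\end{proof}

\subsection{Circle Bundles}

\begin{prop}\label{prop:bundle}
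Every principal circle bundle over a closed connected orientable surface
$\Sigma$ is admissible.
\end{prop}

\begin{proof}
Orient $\Sigma$. The bundles are classified by their Euler number $e$. We build
one for each $e$ out of prisms.

\emph{Signs.} Triangulate $\Sigma$ so that every vertex has degree at least
five. The icosahedron, a six-valent torus and their connected sums will do. We
give each triangle a cyclic order of its vertices, recorded by a sign that
compares it with the orientation. We want every vertex to meet both signs, and
we want the signs to have a prescribed even sum.

Start with the cyclic orders induced by a total order of the vertices. The sign
of a triangle is then the number of increasing edges of its oriented boundary
minus the number of decreasing ones. So the signs sum to zero. Every vertex
meets both signs, since its neighbours cannot increase all the way around it
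when the total order is rotated to begin at that vertex.

Divide each triangle into $q^2$ triangles in the usual way. Give the upright
ones the sign of their parent, and the inverted ones the opposite sign. The sum
stays zero, and every vertex still meets both signs. For large $q$, we can now
reverse any desired number of vertex-disjoint triangles of either sign in the
interior of one parent. This gives any even sum.

\emph{Prisms.} Over a triangle with cyclic order $(a,b,c)$, place
\[
\{x\in\R^3:\ x_1\ge x_2\ge x_3\ge x_1-1\}\big/\,\Z(1,1,1).
\]
It projects to the triangle with barycentric coordinates
$(1-x_1+x_3,\ x_1-x_2,\ x_2-x_3)$. The circle acts along $V=(1,1,1)$. The fibre
over each vertex has one lattice point. The coordinate vectors
$\partial_1,\partial_2,\partial_3$ lead from $a$ to $b$, from $b$ to $c$ and
from $c$ to $a$. The description is invariant under cyclic relabelling.

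The wall over $ab$ is the annulus $\{y_1\ge y_2\ge y_1-1\}/\Z(1,1)$. Its
coordinate vectors are $\partial_1$, leading from $a$ to $b$, and
$\partial_2+\partial_3$, leading from $b$ to $a$. Glue the two walls over each
edge affinely, matching these two vectors and the lattice points. The result
$E$ is a topological principal circle bundle over $\Sigma$.

On the walls, use the connection form $(dy_1+dy_2)/2$. The loop
$\partial_1,\partial_2,\partial_3,-V$ is contractible in its prism, and the
form has integral $3/2-1=1/2$ along it. Up to an overall sign, the Euler number
is therefore half the sum of the signs. We choose that sum to obtain $e$.

Triangulate the prisms by the planes $N_0x_i\in\Z$ and $N_0(x_i-x_j)\in\Z$.
These triangulations agree on the walls. For a large fixed $N_0$ they form an
ordered simplicial complex. The steps of every tetrahedron are the
$\partial_i/N_0$ in some order, with sum $V/N_0$.

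\emph{The metric.} Suppose that a vertex $a$ meets $n_+$ positive and $n_-$
negative triangles. For $0<t<1$, define $\alpha_\pm\in(0,\pi/2)$ by
$\cos\alpha_\pm=t^{1/n_\pm}$. Since $n_++n_-\ge5$, some $t$ gives
$n_+\alpha_++n_-\alpha_-=2\pi$. Because
$\cos^{n_+}\alpha_+=\cos^{n_-}\alpha_-$, we can assign numbers $r_b>0$ to the
neighbours of $a$ so that
\[
r_b/r_c=\cos^2\alpha_\pm
\quad\text{for each triangle $(a,b,c)$ of sign $\pm$.}
\]
Put $\theta^a_b=r_b/(1+r_b)$. At the vertex $a$ of the triangle $(a,b,c)$, set
\[
(w_1,w_2,w_3)=(\theta^a_b,\ \theta^a_c-\theta^a_b,\ 1-\theta^a_c).
\]
These numbers are positive and have sum one. Make the cyclically corresponding
choices at $b$ and $c$, and extend the $w_i$ affinely over the triangle. Give
the prism the metric $h=\sum_iw_i\,dx_i^2$.

On the wall over $ab$, this metric is $w\,dy_1^2+(1-w)\,dy_2^2$. Here $w$ is
affine on the edge, with values $\theta^a_b$ at $a$ and $1-\theta^b_a$ at $b$.
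So the two adjacent prisms induce the same metric on the wall. The dihedral
angle along the fibre over $a$ is the angle between the projections of
$\partial_1$ and $-\partial_3$ orthogonal to $V$. Its cosine is
\[
\frac{w_1w_3}{\sqrt{w_1(1-w_1)\,w_3(1-w_3)}}=\sqrt{r_b/r_c}=\cos\alpha_\pm .
\]
Thus the dihedral angles around each such fibre sum to $2\pi$.

\emph{Charts.} We construct charts in which $h$ is continuous. Inside a prism,
use the $x_i$. Near an interior point of a wall, parametrize each side by
$(y,z)\mapsto y+|z|\,\mathbf n(y)$. Here $y$ lies in the wall, $\mathbf n$ is
the inward $h$-unit normal on that side, and the sign of $z$ records the side.
Along the wall, the metric becomes $h|_{\rm wall}+dz^2$ from both sides.

Near a point over a vertex, freeze $h$ at that fibre. By the angle condition,
the prisms develop onto wedges filling a neighbourhood in $\R^3$. In them
$h=I+O(\varrho)$, where $\varrho$ is the distance to the fibre. On each side of
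each wall, write points as $y+z\mathbf n_0$, with $z\ge0$ and $\mathbf n_0$ the
inward Euclidean unit normal. Reparametrize by
\[
y+z\mathbf n_0\ \longmapsto\
y+z\mathbf n_0+z\,\chi\big(z/\varrho(y)\big)\big(\mathbf n(y)-\mathbf n_0\big).
\]
Here $\chi=1$ near $0$, and its support is so small that different walls do not
interact. Since $\mathbf n$ is smooth and $\mathbf n-\mathbf n_0=O(\varrho)$,
this map is $C^1$ on closed wedges, with derivative $I+O(\varrho)$. It fixes
the walls, so it is a local diffeomorphism of each wedge. As before, the
pulled-back metric is continuous across the walls, and it equals $I$ on the
fibre.

A transition map between these charts is a piecewise $C^1$ isometry of
continuous metrics. Its two one-sided derivatives at a wall agree on the wall
and on the unit normal, so they are equal. By continuity, the derivatives also
agree along the fibres over vertices. The charts therefore form a $C^1$ atlas,
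in which the triangulation is an $h$-orthogonal $C^1$ mesh. It is aligned,
because $V$ is tangent to the walls and respected by the gluing.

A $C^1$ manifold has a compatible smooth structure, and homeomorphic smooth
three-manifolds are diffeomorphic \cite{Mun}. So $E$ is diffeomorphic to the
given bundle.
\end{proof}

\subsection{Proof of Theorem \ref{thm:examples}}

\begin{proof}
(a) Combine Lemma \ref{lem:product}, Proposition \ref{prop:bundle} and Theorem
\ref{thm:main}(b).

(b) By Hirsch's theorem \cite{Hirsch}, a connected non-compact parallelizable
$m$-manifold has an immersion $\iota$ into $\R^m$. Take the Freudenthal
triangulation of $\R^m$ with a small lattice spacing $\ell$. Lift its simplices
through the local inverses of $\iota$, and keep the $m$-simplices that meet a
compact neighbourhood of $Z$. For small $\ell$ they form a finite ordered
complex in $\M$. Its inclusion $f_0$ is orthogonal for the pulled-back
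Euclidean metric. It is aligned, since $D\iota\,V=\ell(1,\dots,1)$. Apply
Theorem \ref{thm:main}(a). As $Z$ lies in the interior of $f_0(|K|)$, Brouwer's
theorem shows that every continuous map close enough to $f_0$ still covers $Z$.

(c) Remove two disjoint open geodesic balls of small radius $R$ from $S^4$, and
let $H$ be the union of their boundaries. The remainder is diffeomorphic to
$S^3\times[0,1]$. The Hopf fibration makes $S^3$ admissible. So the product
construction of Lemma \ref{lem:product} gives the remainder an aligned mesh,
orthogonal for some metric. Apply Theorem \ref{thm:main}(a), keeping the
boundary in $H$. By invariance of domain and closeness to the original mesh,
the new mesh has the same image. Take $N$ large, and cone the two boundary
triangulations of $M_N$ to the centers of the balls along geodesics.

Consider the cone over a boundary simplex $\tau$ of circumradius $r$. All edges
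at its apex have length $R$. In its Euclidean realization, the apex therefore
lies above the circumcenter of $\tau$, at height $\sqrt{R^2-r^2}$. The
circumcenter of the cone lies on that altitude, at distance
$R^2/(2\sqrt{R^2-r^2})$ from the apex. It is an interior point as soon as
$2r^2<R^2$, which holds for all $\tau$ when $N$ is large. Since $R$ is
arbitrarily small, these triangulations are arbitrarily fine.
\end{proof}

\begin{remark}
Many closed manifolds become parallelizable when one point is removed. Spheres,
compact Lie groups and spin four-manifolds do. For any metric on these, part
(b) gives uniformly well-centered meshes that cover everything outside one
arbitrarily small ball.
\end{remark}

\subsection{The DEC Precision Matrices}

Let $\star_k$ be the diagonal DEC Hodge star, with entries
$|{*\sigma}|/|\sigma|$, where $*\sigma$ is the circumcentric dual cell. Let
$\mathsf L_k$ be the associated DEC Hodge Laplacian.

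\begin{corl}
On the meshes of Theorem \ref{thm:examples}(a), with $N$ large, every diagonal
entry of $\star_k$ lies between two positive multiples of $N^{2k-m}$, for
$0\le k\le m$. For $\kappa>0$ and $\alpha\in\mathbb N$, the matrix
$\star_k(\kappa^2I+\mathsf L_k)^\alpha$ is symmetric and positive definite. The
number of nonzero entries in each of its rows is bounded independently of $N$.
It is thus the precision of a sparse GMRF, in every form degree.
\end{corl}

\begin{proof}
The cell $*\sigma$ is the union of one orthoscheme for each flag
$\sigma=\sigma_k\subset\dots\subset\sigma_m$. Its legs join the circumcenters
of consecutive $\sigma_j$. Each leg is an altitude of $\sigma_{j+1}$ times a
barycentric coordinate in $[\theta,1]$, so its length is comparable to $1/N$.
The number of simplices at a vertex is bounded independently of $N$. This gives
the bounds on $\star_k$ and the sparsity. The operator $\mathsf L_k$ is
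self-adjoint and nonnegative in the inner product $\star_k$, which gives the
rest.
\end{proof}

\section{Conclusion and Future Work}

On an admissible manifold of any dimension, no choice of metric obstructs
well-centeredness, shape-regularity or volume-concentration. These three mesh
hypotheses of \cite{Nam} can be met together. We have not addressed the
pointwise volume bound or the eigenvector incoherence that \cite{Nam} also
assumes.

The question for all closed manifolds is not settled here. An aligned mesh
carries a nowhere vanishing vector field, so admissible manifolds have Euler
characteristic zero. We do not know whether every metric on $S^5$ or
$\mathbb{CP}^2$ has arbitrarily fine well-centered triangulations. The
construction also nests many frequencies, so it is not a practical mesh
generator. It would be useful to bound the first usable $N$ in terms of the
metric.

\section{Credits}

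The scheme of corrugations and stages in \S\ref{sec:tools} is that of Nash and
Kuiper \cite{Nash,Kui}, and induction over skeleta is standard in convex
integration \cite{Gro}. The Coxeter triangulation $\tilde A_m$ is a sheared
Freudenthal lattice, and Lemma \ref{lem:shear} is a perturbative version of its
known well-centeredness. The prisms in Proposition \ref{prop:bundle} go back to
Sommerville \cite{Som}. The description of triangulated circle bundles by
cyclic orders, with the formula for the Euler number, appears in the work of
Mn\"ev \cite{Mnev}.

\end{document}
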